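# Counterfactual Means without Invertibility or Causal Sufficiency: A Complete Graphical Criterion for Small Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected counterfactual outcome of a unit when one variable is shifted by $\delta$ and any subset of the unit's factual values is given as evidence. The causal graph is known and acyclic, and it may contain hidden confounders. The variables are real-valued with positive continuous densities, and the mechanisms are twice differentiable with polynomial growth and moment bounds. The mechanisms need not be monotone or invertible, and their noise may have any dimension.

We prove that every such query falls into one of three classes, which can be read from the graph in linear time. Observational data determine the answer exactly, or up to an error of order $\delta^2$, or not even to first order in $\delta$. In the last two classes, access to all interventional distributions does not improve the order. We give an explicit formula for the first-order term whenever it is identified. For scalar nodes without confounding, we show that this term is the one computed by an ideal diffusion-based causal model, even when the true mechanisms are not invertible.

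## 1 Introduction

A counterfactual query asks what would have happened to a particular unit under a different treatment. In a structural causal model (SCM), it is answered by inferring the unit's exogenous noise, changing the treatment, and solving the structural equations again. Deep generative models make this recipe practical. In the diffusion-based causal model (DCM) of Chao et al. (2023), an encoder extracts a latent value at each node and a decoder regenerates the node from its new parents.

Chao et al. prove that this is correct when every mechanism is strictly increasing in a scalar noise, there is no hidden confounding, and the unit is fully observed. These assumptions make the counterfactual a deterministic function of the evidence. Yet their method also performs well on nonmonotone mechanisms, where the evidence does not determine the noise. There the natural target is the conditional mean of the counterfactual, and classical theory says that it is not identifiable.

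That verdict does not say how large the ambiguity is. An ambiguity as large as the effect itself is fatal, while one of smaller order still leaves a useful answer. We determine which of these occurs for every graph and every choice of evidence.

**Our Contributions.** All results concern population distributions, real-valued nodes, and the regular models defined in Section 2.

1. [Section 3] We define a graphical obstruction, called a *conflict*, which can be detected in linear time. When there is none, we express the derivative of the counterfactual mean at $\delta=0$ in terms of the observational distribution.
2. [Section 4] We prove that the criterion is complete. The worst-case ambiguity of a query is zero, of order $\delta^2$, or of order $\delta$, and the last case occurs exactly when there is a conflict. The lower bounds use pairs of models that agree under every intervention.
3. [Section 4] For scalar nodes without confounding, we remove the monotonicity assumption from the guarantee for DCM, to first order in $\delta$. Under a second-derivative bound, the mean squared error of an ideal DCM is within $O(\delta^4)$ of that of the best predictor that knows the true SCM.

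**Related Work.** Guarantees for generative counterfactual models generally assume invertible mechanisms. They combine invertibility with monotonicity (Chao et al., 2023; Nasr-Esfahany et al., 2023), optimal transport structure (Ribeiro et al., 2025), triangular structure (Tan et al., 2026), or informative covariates (Braun et al., 2026). Nasr-Esfahany and Kiciman (2023) show that multidimensional noise prevents exact identification. Melnychuk et al. (2023) obtain bounds under a curvature restriction.

The closest results come from econometrics. For a single equation with a conditionally exogenous treatment, Hoderlein and Mammen (2007) show that the derivative of a conditional quantile is the mean marginal effect among units at that quantile. They need no monotonicity; see also Sasaki (2015). Kasy (2022) shows that the corresponding quantity is not point identified for vector outcomes. These are the smallest positive and negative instances of our first-order criterion.

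In graphical causal inference, complete algorithms decide whether a counterfactual distribution is *exactly* identified (Shpitser and Pearl, 2008; Correa et al., 2021). Our exact case is of a known kind (Shpitser and Pearl, 2009; Malinsky et al., 2019). We know of no earlier characterization of which remaining queries are identified to first order.

Our proofs borrow the district factorization of Tian and Pearl (2002) and the edge interventions behind Shpitser's (2013) recanting district criterion. They also use parity constructions in the style of Shpitser and Pearl (2008), and the link between disjoint paths and generic minors (see Sullivant et al., 2010).

## 2 Preliminaries

**Notation.** The graph $\mathcal G$ has nodes $1,\dots,K$ in topological order. Directed edges represent direct causes, and bidirected edges represent hidden confounding. We write $\mathrm{pa}(l)$ and $\mathrm{ch}(l)$ for the parents and children of $l$. Every node counts as its own ancestor and descendant. Node $l$ carries a real random variable $V_l$.

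**Structural Causal Models.** A model consists of measurable equations
$$V_l=f_l(V_{\mathrm{pa}(l)},U),\qquad l=1,\dots,K,$$
where the noise $U$ takes values in an arbitrary space. If $A$ and $A'$ are disjoint sets of nodes with no bidirected edge between them, the random functions $(f_l(\cdot,U))_{l\in A}$ and $(f_l(\cdot,U))_{l\in A'}$ are independent. A mechanism may ignore some of its arguments.

A model is **regular** if it satisfies two conditions.

- **(R1)** Each $f_l(z,U)$ is $C^2$ in $z$. The function and its first two derivatives are bounded by $L(1+|z|)^d$, for a constant $d$ and a random variable $L=L(U)$ with finite moments of all orders.
- **(R2)** For every set $A$ of nodes and every $z\in\mathbb R^K$, the vector $(f_l(z_{\mathrm{pa}(l)},U))_{l\in A}$ has a density $q_A(t\mid z)$ that is positive and jointly continuous in $(t,z)$.

A quantity is **identified** if it is the same in any two regular models on $\mathcal G$ with the same law of $V$. Two models are **interventionally equivalent** if they give the same law of $V$ under every intervention $\mathrm{do}(V_I:=a)$, including $I=\emptyset$.

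**Counterfactual Queries.** Fix a treatment node $X$, a target $Y\ne X$ that is a descendant of $X$, and any set $W$ of evidence nodes. We also write $X$ and $Y$ for the variables at these nodes. The data consist of the law of all of $V$, while only $V_W$ is known for the unit in question.

Let $Y^\delta$ be the value of $Y$ when $X$ is set to its factual value plus $\delta$ and $U$ is held fixed. Define
$$\mu_\delta=\mathbb E[Y^\delta\mid V_W],\qquad \dot Y=\partial_\delta Y^\delta\big|_{\delta=0},\qquad \beta=\mathbb E[\dot Y\mid V_W].$$
Thus $\mu_\delta$ is the best prediction of the counterfactual under squared loss.

By (R1) and the chain rule, $R=\frac12\sup_{|\delta|\le1}|\partial_\delta^2Y^\delta|$ is bounded by a polynomial in $L$. Taylor's theorem gives
$$\big|\mu_\delta-\mathbb E[Y\mid V_W]-\delta\beta\big|\le\delta^2\,\mathbb E[R\mid V_W],\qquad|\delta|\le1.\tag{1}$$

## 3 Gates, Conflicts, and an Identification Formula

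Let $T=W\cup\{X,Y\}$, and let $H$ be the set of ancestors of $T$. From now on, children are taken within $H$. A **district** is a connected component of the bidirected graph restricted to $H$. A node is **active** if it differs from $X$ and lies on a directed path from $X$ to $Y$. In particular, $Y$ is active.

**Finding the Gates.** We group the nodes of $H$ according to the last bottleneck through which they reach $T$.

> **Algorithm 1: Gate assignment.** Visit the nodes $l\in H$ in reverse topological order.
>
> 1. If $l\in T$, or if two children of $l$ have different gates, set $\mathrm{gate}(l)=l$.
> 2. Otherwise, set $\mathrm{gate}(l)$ to the common gate of the children of $l$.

Let $\Gamma=\{g:\mathrm{gate}(g)=g\}$ be the set of gates, so that $T\subseteq\Gamma$. The **block** of a gate $g$ is $B_g=\{l:\mathrm{gate}(l)=g\}$. Three facts follow directly from the recursion:

- Every node of $B_g$ is an ancestor of $g$.
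- Every directed edge of $H$ that leaves $B_g$ starts at $g$.
- Every child of $g$ lies outside $B_g$.

**Definition 1.** A **conflict** consists of a descendant $s$ of $X$ and two nodes $j,k\in\{s\}\cup\mathrm{ch}(s)$ such that

1. $j$ is active,
2. $j$ and $k$ lie in the same district, and
3. $\mathrm{gate}(j)\ne\mathrm{gate}(k)$.

Ancestors, descendants, districts and gates each take one pass over the graph. Scanning each set $\{s\}\cup\mathrm{ch}(s)$ by district then detects a conflict in linear total time.

When the unit is fully observed, every node is its own gate. Absence of conflicts then has a simple form: for every edge $m\to j$ on a directed path from $X$ to $Y$, the district of $j$ contains neither $m$, nor another child of $m$, nor a child of $j$.

**Answering the Query.** For a district $D$, define
$$Q_D(v)=\prod_{l\in D}p\big(v_l\mid (v_m)_{m\in H,\,m<l}\big),\qquad v\in\mathbb R^H,\tag{2}$$
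using continuous versions of the observed densities. These versions exist by Lemma 2 in Appendix A.

A **gate path** is a sequence $\pi=(g_0,\dots,g_r)$ of gates with $g_0=X$ and $g_r=Y$, in which each $g_{i-1}$ has a child in $B_{g_i}$. Given $\pi$, vectors $a,\varepsilon\in\mathbb R^r$ and a district $D$, form $v^D$ from $v$ in two steps:

1. For each $i\ge1$ with $g_i\notin D$, replace the coordinate $g_i$ by $a_i$.
2. For each $i\ge1$ such that $D\cap B_{g_i}$ contains a child of $g_{i-1}$, add $\varepsilon_i$ to the coordinate $g_{i-1}$.

Put $p_{\pi,a,\varepsilon}(v)=\prod_DQ_D(v^D)$. Fix a smooth nondecreasing function $\Theta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For bounded continuous $\varphi:\mathbb R^\Gamma\to\mathbb R$, let
$$I_{\pi,\sigma}(a,\varepsilon)=\int\varphi(v_\Gamma[a])\prod_{i=1}^r\Theta\Big(\frac{a_i-v_{g_i}}\sigma\Big)\,p_{\pi,a,\varepsilon}(v)\,dv,$$
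where $v_\Gamma[a]$ is $v_\Gamma$ with $v_{g_i}$ replaced by $a_i$ for $i\ge1$. This function depends only on the graph and the observational law. We write $\partial_\varepsilon=\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_r}$.

**Proposition 1.** *Suppose there is no conflict. In every regular model,*
$$\mathbb E[\varphi(V_\Gamma)\dot Y]=\sum_\pi(-1)^r\lim_{\sigma\downarrow0}\int_{\mathbb R^r}\partial_\varepsilon I_{\pi,\sigma}(a,0)\,da,\tag{3}$$
*where the sum runs over gate paths and $r$ is the length of $\pi$. Since $W\subseteq\Gamma$, the slope $\beta$ is identified.*

The formula becomes pointwise when the observed law is smooth. For $z\in\mathbb R^\Gamma$, write $z_\pi=(z_{g_1},\dots,z_{g_r})$. Let $C_\pi(t,z,\varepsilon)$ be the integral of $p_{\pi,z_\pi,\varepsilon}$ over the non-gate coordinates and over $\{v_{g_i}\le t_i,\ i\ge1\}$, with the other gates fixed at their values in $z$. If each $C_\pi$ is $r$ times continuously differentiable, then for almost every $z$,
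$$\mathbb E[\dot Y\mid V_\Gamma=z]=\frac1{p(z)}\sum_\pi(-1)^r\,\partial_\varepsilon C_\pi(z_\pi,z,0).\tag{4}$$

## 4 Bounding Counterfactual Error

Our main result determines the order of the ambiguity for every query. Proofs are collected in Appendices A and B.

**Theorem 1.** *For every graph $\mathcal G$ and query $(X,Y,W)$ as in Section 2, exactly one of the following cases applies in the class of regular models.*

**(a) Exact identification.** *There is no conflict, and no active node is an ancestor of a node in $W$. Then $\mu_\delta$ is identified for every $\delta$.*

**(b) First-order identification.** *There is no conflict, and some active node is an ancestor of a node in $W$. Then $\mathbb E[Y\mid V_W]+\delta\beta$ is identified and approximates $\mu_\delta$ with the $O(\delta^2)$ error in (1). The order is sharp: there are two interventionally equivalent regular models and a constant $c_0>0$ with*
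$$\mathbb E|\mu_\delta-\mu'_\delta|=(c_0+o(1))\,\delta^2\qquad(\delta\to0).$$

**(c) No first-order identification.** *There is a conflict. Then there are two interventionally equivalent regular models and a constant $c_0>0$ with*
$$\mathbb E|\mu_\delta-\mu'_\delta|=(c_0+o(1))\,|\delta|\qquad(\delta\to0).$$

*In particular, $\beta$ is identified if and only if there is no conflict.*

**Discussion on Assumptions Underlying Theorem 1.**

**(1)** Regularity imposes no shape restriction on the dependence on the noise. Any mechanisms satisfying (R1) become regular once independent Gaussian noise is added at each node. Examples include $(z+U_1)^2+U_2$ with independent Gaussian $U_1,U_2$, and polynomials in the parents with independent Gaussian coefficients.

**(2)** Condition (R2) is a positivity assumption. It excludes discrete nodes and restricted supports, so it does not cover every simulated mechanism of Chao et al.

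**(3)** The constant in (1) is not identified. If domain knowledge gives $|\partial_\delta^2Y^\delta|\le M$ for all $\delta$, then in case (b) the interval $\mathbb E[Y\mid V_W]+\delta\beta\pm M\delta^2/2$ contains $\mu_\delta$ for interventions of any size.

**Consequences for Encoder–Decoder Models.** Without bidirected edges, all districts are singletons and there is no conflict. The identified slope is then the one that DCM computes. Let $\hat Y^\delta$ be the DCM estimate, obtained by encoding each node at its factual values, shifting $X$ by $\delta$, and decoding the other nodes in topological order.

**Corollary 1.** *Consider a regular model without bidirected edges and a fully observed unit. Assume the following for each node $l$.*

1. *The map $(t,z)\mapsto(\mathsf{Enc}_l(t,z),z)$ is a $C^1$ diffeomorphism from $\mathbb R\times\mathbb R^{\mathrm{pa}(l)}$ onto $\mathcal Z_l\times\mathbb R^{\mathrm{pa}(l)}$, where $\mathcal Z_l$ is an open interval. Its inverse is given by $\mathsf{Dec}_l$.*
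2. *The encoding $\mathsf{Enc}_l(V_l,V_{\mathrm{pa}(l)})$ is independent of $V_{\mathrm{pa}(l)}$.*

*Then $\partial_\delta\hat Y^\delta|_{\delta=0}=\mathbb E[\dot Y\mid V]$ almost surely. If $\hat Y^\delta$ is also $C^2$ in $\delta$ and $\sup_{|\delta|\le1}|\partial_\delta^2\hat Y^\delta|$ is square integrable, then*
$$\mathbb E(\hat Y^\delta-Y^\delta)^2=\min_\psi\mathbb E(\psi(V)-Y^\delta)^2+O(\delta^4).$$

The minimum on the right equals $\delta^2\,\mathbb E\,\mathrm{Var}(\dot Y\mid V)+O(|\delta|^3)$. This part of the error remains even for someone who knows the true SCM.

**Comparison with Related Work.** Chao et al. recover the unit's own counterfactual for interventions of any size, provided the mechanisms are monotone in a scalar noise. Corollary 1 keeps their conditions of independence, invertibility and perfect reconstruction on the *learned* model, and describes what survives without monotonicity of the *true* one. Its single-edge case is the identity of Hoderlein and Mammen (2007).

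Under confounding, multiplying such edgewise slopes no longer suffices. Different edges can have correlated effects, and a sum over paths can be identified even when its terms are not. The mixed derivative in (3) handles the first difficulty, and the blocks handle the second.

### 4.1 Extension to Vector-Valued Nodes

Represent a vector-valued node by its coordinates, joined by bidirected edges and sharing the same parents. If two coordinates lie in $W\cup\{Y\}$ and one of them is active, they form a conflict. If no coordinate lies in $T$ and the vector has a single scalar child, all coordinates share a gate, so no two of them form a conflict.

**On the Negative Result of Nasr-Esfahany and Kiciman (2023).** Theorem 1 separates two effects of dimension. Multidimensional *noise* at unconfounded scalar nodes causes an ambiguity of order at most $\delta^2$. Our lower bound in case (b) is a smooth version of their rotation construction. Multidimensional *evidence* at an active node causes an ambiguity of order $\delta$.

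## 5 Worked Examples

| Graph | Evidence $W$ | Case |
|---|---|---|
| No bidirected edges | any set containing $Y$ | (b) |
| $X\to Y$, $X\leftrightarrow Y$ | any | (c) |
| $X\to A\to Y$, $X\leftrightarrow Y$ | $\{X\}$ | (a) |
| $X\to A\to Y$, $X\leftrightarrow Y$ | $\{X,A,Y\}$ | (b) |
| $X\to A\to Y$, $A\leftrightarrow Y$ | $\{X,Y\}$ | (b) |
| $X\to A\to Y$, $A\leftrightarrow Y$ | $\{X,A,Y\}$ | (c) |
| $X\to A\to B\to Y$, $A\leftrightarrow Y$ | $\{X,A,B,Y\}$ | (b) |

The last two rows show that one unconfounded mediator can restore identification. In the last row, let $Q=p(a\mid x)\,p(y\mid x,a,b)$, and let $F(a,y\mid x,b)$ be its distribution function in $(a,y)$. Write $F(b\mid a)$ for the conditional distribution function of $B$. For smooth laws, (4) gives
$$\beta(x,a,b,y)=-\frac{\partial_aF(b\mid a)}{p(b\mid a)}\cdot\frac{\partial_x\partial_bF(a,y\mid x,b)}{Q}.$$
The second factor is the conditional mean of the product $\partial_xf_A\cdot\partial_bf_Y$. It includes the covariance of two unit-level effects, although neither effect is ever observed.

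## 6 Concluding Remarks

For regular models with real-valued nodes, the graph alone determines the order to which a counterfactual mean can be identified. To first order, observational data suffice whenever there is no conflict, and even all interventional distributions are insufficient otherwise.

The guarantees concern conditional means at the population level. Outside case (a), they are informative for small interventions or under a curvature bound. Formula (4) involves density derivatives, and we have not studied how accurately it can be estimated from finite samples.

## References

- M. Braun, A. Daoud, J. M. Peña (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
- P. Chao, P. Blöbaum, S. Patel, S. P. Kasiviswanathan (2023). Modeling causal mechanisms with diffusion models for interventional and counterfactual queries. arXiv:2302.00860.
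- J. Correa, S. Lee, E. Bareinboim (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.
- S. Hoderlein, E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* 75.
- M. Kasy (2022). Who wins, who loses? Identification of conditional causal effects, and the welfare impact of changing wages. *Journal of Econometrics* 226.
- D. Malinsky, I. Shpitser, T. Richardson (2019). A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*.
- V. Melnychuk, D. Frauen, S. Feuerriegel (2023). Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*.
- A. Nasr-Esfahany, M. Alizadeh, D. Shah (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- A. Nasr-Esfahany, E. Kiciman (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
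- F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker (2025). Counterfactual identifiability via dynamic optimal transport. *NeurIPS*.
- Y. Sasaki (2015). What do quantile regressions identify for general structural functions? *Econometric Theory* 31.
- I. Shpitser (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37.
- I. Shpitser, J. Pearl (2008). Complete identification methods for the causal hierarchy. *JMLR* 9.
- I. Shpitser, J. Pearl (2009). Effects of treatment on the treated: Identification and generalization. *UAI*.
- S. Sullivant, K. Talaska, J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.
- P. Tan, J. Chen, D. Du (2026). Counterfactual identifiability beyond global monotonicity: Non-monotone triangular structural causal models. arXiv:2605.04413.
- J. Tian, J. Pearl (2002). A general identification condition for causal effects. *AAAI*.

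## A Missing Details from Section 3

We first justify the district factorization for continuous variables, using an argument of Kac–Rice type.

**Lemma 1.** *Let $G(v,U)\in\mathbb R^n$ be continuous in $v$, with $G_l$ depending only on $v_1,\dots,v_{l-1}$ and $U$. Suppose $G(v,U)$ has a density $q(t\mid v)$ that is jointly continuous. Then the solution of $V=G(V,U)$ has density $q(v\mid v)$.*

*Proof.* Let $V^\eta$ solve $V=G(V,U)+\eta$. For fixed $U$, the triangular map $v\mapsto v-G(v,U)$ is a homeomorphism that preserves Lebesgue measure. Hence, for continuous compactly supported $\phi$ and $\psi$,
$$\int\phi(\eta)\,\mathbb E\psi(V^\eta)\,d\eta=\int\psi(v)\,\mathbb E\phi(v-G(v,U))\,dv=\int\phi(\eta)\int\psi(v)\,q(v-\eta\mid v)\,dv\,d\eta.$$
Both $\mathbb E\psi(V^\eta)$ and the inner integral on the right are continuous in $\eta$. They therefore agree at $\eta=0$. ∎

**Lemma 2.** *In a regular model, the densities in (2) have positive continuous versions, and $Q_D(v)=q_D(v_D\mid v)$.*

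*Proof.* An initial segment $A$ of $H$ contains all its own parents. By Lemma 1 and independence across districts, $V_A$ has density $\prod_Dq_{D\cap A}(v_{D\cap A}\mid v)$, where $q_\emptyset=1$. Adding the next node to $A$ changes only the factor of its district. The product in (2) therefore telescopes to $q_D(v_D\mid v)$. ∎

### Proof of Proposition 1

**Step 1: Collapse the blocks.** Any parent of a node of $B_g$ that lies outside $B_g$ is a gate preceding $g$. Substituting the equations within the block gives $V_g=\bar f_g(V_\Gamma,U)$, where $\bar f_g$ depends only on earlier gates. These functions and their derivatives are bounded by polynomials in $L$ and the inputs. By the chain rule,
$$\dot Y=\sum_\pi J_\pi(V_\Gamma,U),\qquad J_\pi(z,U)=\prod_{i=1}^r\frac{\partial\bar f_{g_i}}{\partial z_{g_{i-1}}}(z,U).\tag{5}$$
We treat one gate path $\pi$ at a time.

**Step 2: Identify a modified system.** Keep the noise $U$, and change the equations on $H$ in two ways.

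- For $i\ge1$, the children of $g_i$ receive the constant $a_i$ in place of the value of $g_i$.
- For $i\ge1$, those children of $g_{i-1}$ that lie in $B_{g_i}$ have $\varepsilon_i$ added to their input from $g_{i-1}$.

Each $g_i$ still computes its own value. Call the solution $\tilde V$. We claim that it has density $p_{\pi,a,\varepsilon}$.

For $i\ge1$, the gate $g_i$ is active, and so is every child of $g_{i-1}$ in $B_{g_i}$. Absence of conflicts gives three facts about each district $D$.

1. If $g_i\in D$ with $i\ge1$, then $D$ contains no child of $g_i$.
2. If $D\cap B_{g_i}$ contains a child of $g_{i-1}$, then $g_{i-1}\notin D$.
3. If $D\cap B_{g_i}$ contains a child of $g_{i-1}$, then all children of $g_{i-1}$ in $D$ lie in $B_{g_i}$.

By facts 1 and 3, when the nodes have values $v$, each $l\in D$ receives exactly the inputs $(v^D)_{\mathrm{pa}(l)}$. The right-hand sides of the modified equations thus have joint density $\prod_Dq_D(t_D\mid v^D)$. By fact 2, $v^D$ agrees with $v$ on $D$. Lemmas 1 and 2 now show that $\tilde V$ has density
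$$\prod_Dq_D(v_D\mid v^D)=\prod_DQ_D(v^D),$$
as claimed.

**Step 3: Differentiate.** Put $Z(a)=\tilde V_\Gamma[a]$. The shift $\varepsilon_i$ enters only the block $B_{g_i}$, and the output of that block has been replaced by a constant. Hence $Z(a)$ does not depend on $\varepsilon$, and
$$\tilde V_{g_i}=\bar f_{g_i}\big(Z(a)+\varepsilon_ie_{g_{i-1}},U\big),$$
where $e_g$ is a coordinate vector. By Step 2,
$$I_{\pi,\sigma}(a,\varepsilon)=\mathbb E\Big[\varphi(Z(a))\prod_i\Theta\big((a_i-\tilde V_{g_i})/\sigma\big)\Big].$$
The $i$th factor of the product depends on $\varepsilon$ only through $\varepsilon_i$. Condition (R1) permits differentiation under the expectation. With $\eta_i(a)=a_i-\bar f_{g_i}(Z(a),U)$, we obtain
$$(-1)^r\partial_\varepsilon I_{\pi,\sigma}(a,0)=\mathbb E\Big[\varphi(Z(a))\,J_\pi(Z(a),U)\prod_i\sigma^{-1}\Theta'(\eta_i(a)/\sigma)\Big].\tag{6}$$

**Step 4: Return to the factual system.** Fix $U$. The value $\bar f_{g_i}(Z(a),U)$ depends only on $a_1,\dots,a_{i-1}$. So $a\mapsto\eta(a)$ is a triangular homeomorphism that preserves Lebesgue measure.

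Let $Z^\eta$ be the value of $Z(a)$ at the preimage of $\eta$. It solves the original gate equations with $\eta_i$ added at $g_i$. It is therefore continuous in $\eta$, equals $V_\Gamma$ at $\eta=0$, and is bounded by a polynomial in $L$ for $\eta\in[-1,1]^r$.

Integrating (6) over $a$ and substituting $\eta=\sigma u$ gives
$$\mathbb E\int_{[-1,1]^r}\varphi(Z^{\sigma u})\,J_\pi(Z^{\sigma u},U)\prod_i\Theta'(u_i)\,du.$$
For $\sigma\le1$, the polynomial bound justifies both Fubini's theorem and dominated convergence. The limit as $\sigma\downarrow0$ is $\mathbb E[\varphi(V_\Gamma)J_\pi(V_\Gamma,U)]$. Summing over $\pi$ and using (5) proves (3).

**Step 5: The pointwise formula.** Take $\varphi$ with compact support. Since
$$\Theta((a-v)/\sigma)=\int\mathbf 1\{v\le a-\sigma u\}\,\Theta'(u)\,du,$$
the integral in (3) equals
$$\iint\varphi(z)\,\partial_\varepsilon C_\pi(z_\pi-\sigma u,z,0)\prod_i\Theta'(u_i)\,du\,dz$$
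whenever $C_\pi$ is $r$ times continuously differentiable. Letting $\sigma\downarrow0$ gives (4). ∎

## B Missing Details from Section 4

**Lemma 3.** *If $j,k\in H$ have different gates, there are vertex-disjoint directed paths, possibly of length zero, from $j$ and $k$ to $T$.*

*Proof.* Place tokens on $j$ and $k$. Among the tokens not yet in $T$, move the one that comes first in topological order. Move it to a child whose gate differs from the gate of the other token.

This is always possible. A non-gate has a child with the same gate as itself, and a gate outside $T$ has two children with different gates. The tokens thus never coincide, and both eventually stop in $T$.

When a token leaves a node, the other token either has stopped elsewhere or is later in the order. It cannot visit that node afterwards, so the two paths are disjoint. ∎

### Proof of Theorem 1(a)

An active node other than $Y$ lies outside $T$. Its children are ancestors of neither $W$ nor $X$, so they are ancestors of $Y$ and hence active. By reverse induction, all active nodes have gate $Y$. Moreover, $Y\notin W$ and $Y$ has no child in $H$.

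The only gate path is therefore $\pi=(X,Y)$. In the modified system of Appendix A with $\varepsilon_1=\delta$, every gate other than $Y$ keeps its factual value. Any gate other than $X$ that feeds $B_Y$ is not active, so it is not a descendant of $X$. It follows that $\tilde V_Y=Y^\delta$. The law of $(V_W,Y^\delta)$ is thus a marginal of the identified density $p_{\pi,a,\delta}$. ∎

### Proof of Theorem 1(b)

The positive statement follows from Proposition 1 and (1).

For the lower bound, choose an active node $j$ that is an ancestor of some $w\in W$. Choose a parent $s$ of $j$ that is a descendant of $X$. Consider the equations
$$V_l=\sum_{m\in\mathrm{pa}(l)}V_m+N_l.$$
Then $V=\Lambda N$, where $\Lambda_{lm}$ counts the directed paths from $m$ to $l$.

In the first model, the $N_l$ are independent standard Gaussians. In the second, replace $N_j$ by $U_1\cos V_s+U_2\sin V_s$, with new independent standard Gaussians $U_1,U_2$. Both models are regular and unconfounded, and each node has the same law given its parents. They are therefore interventionally equivalent.

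In the second model, $N_j^\perp=-U_1\sin V_s+U_2\cos V_s$ is a standard Gaussian independent of $N$. The intervention moves $V_s$ by $\lambda\delta$, where $\lambda=\Lambda_{sX}>0$. It changes $N_j$ to $N_j\cos\lambda\delta+N_j^\perp\sin\lambda\delta$. Hence
$$\mu_\delta-\mu'_\delta=\Lambda_{Yj}\,(1-\cos\lambda\delta)\,\mathbb E[N_j\mid V_W].$$
Here $\Lambda_{Yj}>0$. The conditional expectation is not almost surely zero, because $\mathbb E[N_jV_w]=\Lambda_{wj}>0$. ∎

### Proof of Theorem 1(c)

Let $(s,j,k)$ be a conflict. We build a density containing a function of $v_s$ that can be attributed either to the mechanism of $j$ or to that of $k$. We then show that the two attributions give different slopes.

Assume until Step 5 that $Y\in W$. Nodes outside $H$ are taken to be independent standard Gaussians that ignore their parents.

**Step 1: Choose a linear skeleton.** On $H$, write
$$V_l=\sum_{m\in\mathrm{pa}(l)}b_{lm}V_m+N_l,\qquad V=\Lambda N,\qquad\Lambda=(I-b)^{-1}.$$
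The entry $\Lambda_{lm}$ is the sum, over directed paths from $m$ to $l$, of the products of the edge coefficients. For $\xi\in\mathbb R^W$, define the linear forms
$$\omega_l(\xi)=\sum_{w\in W}\xi_w\Lambda_{wl},$$
so that $\xi\cdot V_W=\omega\cdot N$. We choose $b$ with three properties:

- $\Lambda_{sX}\ne0$ and $\Lambda_{Yj}\ne0$.
- Every $\omega_l$, $l\in H$, is a nonzero form.
- If $k\ne X$, the forms $\omega_j$ and $\omega_k$ are linearly independent.

Each property holds wherever certain polynomials in $b$ are nonzero. For the first two, these polynomials are not identically zero because the required directed paths exist.

For the third, both $j$ and $k$ are strict descendants of $X$. Lemma 3 gives disjoint paths from them to nodes $w_1,w_2\in W$. Setting $b=1$ on these paths and $b=0$ elsewhere makes
$$\Lambda_{w_1j}\Lambda_{w_2k}-\Lambda_{w_2j}\Lambda_{w_1k}=1.$$
A generic $b$ therefore has all three properties.

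Let $\gamma$ be the standard Gaussian density. Put $\alpha=\chi'''+\chi'$ for a nonzero, real, smooth, compactly supported function $\chi$. The transform $\hat\alpha(\omega)=\int e^{\mathrm i\omega n}\alpha(n)\,dn$ is a nonzero entire function that vanishes at $0$ and $\pm1$.

By avoiding countably many affine hyperplanes, we can fix $\xi$ so that $\omega_l\ne0$ and $\hat\alpha(\omega_l+\Lambda_{sl})\ne0$ for every $l\in H$, and
$$\frac{\Lambda_{Yj}}{\omega_j}\ne\mathbf 1\{k\ne X\}\,\frac{\Lambda_{Yk}}{\omega_k}.\tag{7}$$

**Step 2: Define the models.** Let $P$ be the node set of a simple bidirected path in $H$ from $j$ to $k$. Give each edge of this path an independent uniform sign. For $l\in P$, let $S_l$ be the product of the signs on the path edges incident to $l$. For $A\subseteq P$,
$$\mathbb E\prod_{l\in A}S_l=\begin{cases}1,&A=\emptyset\text{ or }A=P,\\0,&\text{otherwise,}\end{cases}\tag{8}$$
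since in the second case some edge has exactly one endpoint in $A$.

For $c\in\{\cos,\sin\}$ and $h\in\{j,k\}$, define a model $\mathcal M^{h,c}$. Given its parents and the signs, $N_l$ has density
$$\begin{cases}\gamma(n),&l\notin P,\\ \gamma(n)+\rho S_l\,\alpha(n),&l\in P\setminus\{h\},\\ \gamma(n)+\rho S_h\,\alpha_h(n,t),&l=h.\end{cases}$$
The last line is defined as follows.

- If $h\ne s$, then $t=V_s$ and $\alpha_h(n,t)=\alpha(n)c(t)$.
- If $h=s$, then $t=\sum_mb_{sm}V_m$ and $\alpha_h(n,t)=\alpha(n)c(n+t)$.

In both cases $t$ is a function of the parents of $h$, and $\alpha_h(n_h,t)=\alpha(n_h)c(v_s)$. The zeros of $\hat\alpha$ give $\int\alpha_h(n,t)\,dn=0$. For small $\rho>0$, all three expressions are therefore positive probability densities.

Generate $N_l$ by applying its conditional quantile function to a private uniform variable. Outside a fixed compact interval, each conditional distribution function equals the Gaussian one. Inside that interval, the density is bounded below. The implicit function theorem then bounds the first two derivatives of $N_h$ in $t$ uniformly, which gives (R1). Each $q_A$ is a finite average of products of positive continuous densities, which gives (R2).

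**Step 3: The models are interventionally equivalent.** By (8), the density of $N$ is
$$\prod_{l\in H}\gamma(n_l)+\rho^{|P|}\,c(v_s)\,\Pi(n),\qquad\Pi(n)=\prod_{l\in P}\alpha(n_l)\prod_{l\in H\setminus P}\gamma(n_l).$$
This does not depend on $h$. Under an intervention that avoids $P$, the same formula holds for the remaining residuals, with the intervened factors deleted. Under an intervention that meets $P$, (8) removes the second term. So $\mathcal M^{j,c}$ and $\mathcal M^{k,c}$ are interventionally equivalent.

**Step 4: The slopes differ.** Only the residual $N_h$ responds to changes in its parents. If $h=X$, the intervention overrides its equation, and $\dot Y=\Lambda_{YX}$. Otherwise, $t$ moves at rate $\Lambda_{sX}$, and
$$\dot Y=\Lambda_{YX}+\Lambda_{Yh}\Lambda_{sX}\,\partial_tN_h.$$

Differentiating the equation that defines the quantile shows that $\partial_tN_h$, multiplied by the conditional density of $N_h$, equals $-\rho S_hA_h(N_h,t)$, where
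$$A_h(n,t)=\int_{-\infty}^n\partial_t\alpha_h(n',t)\,dn'.$$
This function has compact support in $n$, and $\partial_nA_h(n_h,t)=\alpha(n_h)c'(v_s)$.

Average over the signs using (8), and then integrate by parts in $n_h$. Since $t$ does not depend on $n_h$, we get
$$\mathbb E\big[e^{\mathrm i\omega\cdot N}\partial_tN_h\big]=-\rho^{|P|}\int e^{\mathrm i\omega\cdot n}A_h(n_h,t)\prod_{l\in P\setminus\{h\}}\alpha(n_l)\prod_{l\in H\setminus P}\gamma(n_l)\,dn=\frac{\kappa_c}{\omega_h},$$
where
$$\kappa_c=-\mathrm i\,\rho^{|P|}\int e^{\mathrm i\omega\cdot n}\,c'(v_s)\,\Pi(n)\,dn$$
does not depend on $h$. Since $v_s=\sum_l\Lambda_{sl}n_l$,
$$\kappa_{\cos}+\mathrm i\,\kappa_{\sin}=\rho^{|P|}\prod_{l\in P}\hat\alpha(\omega_l+\Lambda_{sl})\prod_{l\in H\setminus P}\hat\gamma(\omega_l+\Lambda_{sl})\ne0.$$

Choose $c$ with $\kappa_c\ne0$. The values of $\mathbb E[e^{\mathrm i\xi\cdot V_W}\dot Y]$ in $\mathcal M^{j,c}$ and $\mathcal M^{k,c}$ then differ by
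$$\kappa_c\,\Lambda_{sX}\Big(\frac{\Lambda_{Yj}}{\omega_j}-\mathbf 1\{k\ne X\}\frac{\Lambda_{Yk}}{\omega_k}\Big),$$
which is nonzero by (7). The two slopes $\beta$ and $\beta'$ therefore differ with positive probability.

**Step 5: Remove the assumption $Y\in W$.** If $Y\notin W$, apply Steps 1–4 to $W\cup\{Y\}$, which has the same conflicts. We obtain two equivalent models in which $\mathbb E[e^{\mathrm i\xi\cdot V_W}e^{\mathrm i\xi_YY}\dot Y]$ differs. By linearity, $\mathbb E[e^{\mathrm i\xi\cdot V_W}\psi'(Y)\dot Y]$ differs for at least one of
$$\psi'(y)=1,\qquad\psi'(y)=1+\tfrac12\cos\xi_Yy,\qquad\psi'(y)=1+\tfrac12\sin\xi_Yy.$$
An antiderivative $\psi$ is a diffeomorphism of $\mathbb R$, and both it and its inverse have bounded first and second derivatives.

In both models, replace $Y$ by $\psi(Y)$ and let its children apply $\psi^{-1}$ to that input. This preserves regularity, interventional equivalence and $V_W$. It changes $\dot Y$ to $\psi'(Y)\dot Y$, so the new slopes given $V_W$ differ.

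In either case, (1) yields
$$\mathbb E|\mu_\delta-\mu'_\delta|=|\delta|\,\mathbb E|\beta-\beta'|+O(\delta^2),$$
with $\mathbb E|\beta-\beta'|>0$. ∎

### Proof of Corollary 1

Fix a node and drop its subscript. Let $\psi$ be a function on $\mathcal Z$ whose derivative is continuous and compactly supported. The random mechanism is independent of its parents, and the parents have a positive density. Assumption 2 and continuity therefore imply that
$$z\mapsto\mathbb E\,\psi\big(\mathsf{Enc}(f(z,U),z)\big)$$
is constant.

Locally uniformly in $z$, the function $\psi'(\mathsf{Enc}(t,z))$ vanishes for $t$ outside a bounded set. Together with (R1), this permits differentiation in a parent coordinate $z_m$:
$$\mathbb E\big[\psi'(\mathsf{Enc})\,\big(\partial_t\mathsf{Enc}\cdot\partial_{z_m}f+\partial_{z_m}\mathsf{Enc}\big)\big]=0.$$
Since $\psi'$ is arbitrary and the encoder is invertible, for almost every $t$,
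$$\mathbb E[\partial_{z_m}f(z,U)\mid f(z,U)=t]=-\frac{\partial_{z_m}\mathsf{Enc}(t,z)}{\partial_t\mathsf{Enc}(t,z)}=(\partial_{z_m}\mathsf{Dec})\big(\mathsf{Enc}(t,z),z\big).\tag{9}$$

Regard each random function $f_l(\cdot,U)$ as an independent root whose only child is $V_l$. By d-separation, these functions are conditionally independent given $V$, and the conditional law of $f_l$ depends only on $(V_l,V_{\mathrm{pa}(l)})$.

Now $\dot Y$ is a sum over directed paths of products of edge derivatives, and each path uses each mechanism at most once. Its conditional mean is thus the same sum with every derivative replaced by (9). By the chain rule, this sum is $\partial_\delta\hat Y^\delta|_{\delta=0}$.

Finally, $\hat Y^0=Y$. Under the additional assumption, Taylor's theorem and (1) give $\mathbb E(\hat Y^\delta-\mu_\delta)^2=O(\delta^4)$. The last claim follows from
$$\mathbb E(\hat Y^\delta-Y^\delta)^2=\mathbb E(\mu_\delta-Y^\delta)^2+\mathbb E(\hat Y^\delta-\mu_\delta)^2.\qquad∎$$
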